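# Short Hardness Proofs for Two Counting Problems on Hopfield Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of two results of Floréen and Orponen on symmetric Hopfield nets with zero diagonal and zero thresholds: counting stable states is #P-complete for integer weights, and computing the size of a stable state's attraction domain under synchronous updating is NP-hard, even for weights in {−1, 0, 1}. For weights in {−1, 0, 1}, we show that the second problem is #P-complete both for the one-step domain and for the full domain.

## 1 Introduction

A Hopfield net [7] is a system of $n$ neurons, each in state $1$ or $-1$, coupled through a matrix of weights. In this paper a *net* is a symmetric integer $n\times n$ matrix $W$ with zero diagonal. Weights are written in binary, and all thresholds are zero. One synchronous update takes the state $v\in\{-1,1\}^n$ to

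$$F(v)=\operatorname{sgn}(Wv),$$

where $\operatorname{sgn}$ sends nonnegative numbers to $1$ and negative numbers to $-1$. Signs and inequalities of vectors are taken coordinatewise. We write $\mathbf 1$ for an all-ones vector and $I$ for an identity matrix.

A state $w$ is *stable* if $F(w)=w$. Its *attraction domain* consists of the states $v$ with $F^t(v)=w$ for some $t$, and its *one-step domain* of those with $F(v)=w$. When the net serves as an associative memory, the stable states are the patterns it can recall, and the attraction domain of a pattern is the set of cues that retrieve it. The number of stable states and the sizes of their domains are therefore basic measures of the quality of the memory.

Floréen and Orponen [2] proved that both measures are hard to compute. For stable states, they pass from PARTITION to a version with equally many items on each side, and from there to a net. For attraction domains, they pass from MINIMUM COVER to a homogeneous system of inequalities, make that system symmetric, and embed it in a net padded with circulant matrices. We prove the resulting statements [2, Theorems 2 and 4, Corollaries 2 and 3] with all their restrictions, by one direct reduction for each measure. The preliminary Theorems 1 and 3 of [2] are neither used nor reproved.

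Several related results are known. As reported in [2], Godbeer, Lipscomb and Luby [4] showed that detecting a second stable state is NP-complete when thresholds are allowed. Tošić [10] proved the hardness of counting fixed points, predecessors and ancestors in sparse network automata with simple update rules. Adam, Dahleh and Ozdaglar [1] proved #P-completeness for fixed points, and for predecessors of a reachable state, on undirected graphs with individual thresholds. Homan and Kosub [6] classified fixed point counting for general classes of Boolean update functions and graphs.

Our constructions use two devices, both of which already occur in [2]. One is a pair of neurons with opposite weights, which tests whether a linear form vanishes. The other is a *pendant* neuron, whose only connection has weight $1$, so that it copies its neighbor. The simplification comes from how they are combined. In Section 2, pendants take the place of the forbidden diagonal weights, so no condition on the number of items is needed. In Section 3, the feedback from each opposite pair cancels, so a rectangular system of equations can be placed in the net as it stands.

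We take just two facts from the literature. An *exact cover* of a matrix $A\in\{0,1\}^{m\times k}$, where $m,k\ge1$ and no column is zero, is a vector $c\in\{0,1\}^k$ with $Ac=\mathbf 1$. Let $E(A)$ be the number of exact covers.

1. Deciding whether $E(A)>0$ is NP-complete (Karp [8]).
2. Counting the perfect matchings of a bipartite graph is #P-complete (Valiant [11]). These are the exact covers of the vertex–edge incidence matrix, so computing $E(A)$ is #P-complete.

Here #P is the class of functions that count the accepting computations of a nondeterministic polynomial time machine. As in [2], #P-completeness refers to polynomial time Turing reductions.

## 2 Counting Stable States

For a vector $a=(a_1,\dots,a_k)^T$ of positive integers, $k\ge1$, let $P(a)$ be the number of $x\in\{-1,1\}^k$ with $a^Tx=0$. The problem PARTITION asks whether $P(a)>0$. We start from the same classical result as [2]. Its standard proof is included only for completeness.

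**Lemma 1** ([8, 9]) *PARTITION is NP-complete, and computing $P(a)$ is #P-complete.*

*Proof.* Membership is immediate. Given $A$ as above, read its columns as numerals $a_1,\dots,a_k$ in base $k+1$, and read $\mathbf 1$ as a numeral $T$. Adding distinct columns produces no carries, so exact covers correspond to selections of the $a_j$ with sum $T$. Put $S=\sum_j a_j$. A split of the list $a_1,\dots,a_k,S,2T$ is balanced exactly when the side containing the item $S$ has sum $S+T$, that is, when its other items form such a selection. This side may receive either sign, so $P(a_1,\dots,a_k,S,2T)=2E(A)$. $\square$

**Theorem 1** *The problem "Given a net $W$; are three or more of its states stable?" is NP-complete.*

*Proof.* Three distinct stable states form a certificate. For hardness, take an instance $a$ of PARTITION. Write a state as $(x,y,r,s)$, with $x,y\in\{-1,1\}^k$ and $r,s\in\{-1,1\}$, and let

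$$W=\begin{pmatrix}0&I&a&-a\\ I&0&0&0\\ a^T&0&0&0\\ -a^T&0&0&0\end{pmatrix}.$$

This is a net, computable in polynomial time. A state is stable if and only if

$$y=x,\qquad r=\operatorname{sgn}(a^Tx),\qquad s=\operatorname{sgn}(-a^Tx),\qquad x=\operatorname{sgn}\bigl(x+(r-s)a\bigr).$$

The first three equations determine $y,r,s$ from $x$, so we count the vectors $x$ that satisfy the fourth.

1. If $a^Tx=0$, then $r=s$, and the equation holds.
2. If $a^Tx>0$, its right side is $\operatorname{sgn}(x+2a)=\mathbf 1$. This case gives exactly the solution $x=\mathbf 1$.
3. If $a^Tx<0$, its right side is $\operatorname{sgn}(x-2a)=-\mathbf 1$. This case gives exactly the solution $x=-\mathbf 1$.

Thus $W$ has $P(a)+2$ stable states, which is at least three if and only if $P(a)>0$. $\square$

**Corollary 1** *The problem "Given a net $W$; how many of its states are stable?" is #P-complete.*

*Proof.* Stability can be tested in polynomial time, so the problem is in #P. For the net above, subtracting two from the answer gives $P(a)$. $\square$

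## 3 Counting the States in an Attraction Domain

We now ask which states are drawn to the stable state $\mathbf 1$. Since $F(v)=\mathbf 1$ means $Wv\ge0$, finding the one-step domain amounts to solving a system of linear inequalities over $\{-1,1\}$.

**Theorem 2** *The problem "Given a net $W$ with weights in $\{-1,0,1\}$ for which $\mathbf 1$ is stable; does the one-step domain of $\mathbf 1$ contain another state?" is NP-complete.*

*Note.* The subtraction of a block held at $\mathbf 1$ and the substitution $x=\mathbf 1-2u$ below come from the proof of [2, Theorem 4].

*Proof.* The other state is a certificate. For hardness, take an exact cover instance $A\in\{0,1\}^{m\times k}$, and form the $2m\times(k+1)$ matrix

$$B=\begin{pmatrix}A&-\mathbf 1\\ -A&\mathbf 1\end{pmatrix}.$$

Its rows come in opposite pairs. Hence $B^T\mathbf 1=0$, and $Bu\le0$ implies $Bu=0$.

Write a state as $v=(x,y,z,p,q)$, where $x,z,q$ have length $k+1$ and $y,p$ have length $2m$. Define

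$$W=\begin{pmatrix}0&B^T&0&0&0\\ B&0&-B&I&0\\ 0&-B^T&0&0&I\\ 0&I&0&0&0\\ 0&0&I&0&0\end{pmatrix},\qquad\text{so that}\qquad Wv=\begin{pmatrix}B^Ty\\ B(x-z)+p\\ q-B^Ty\\ y\\ z\end{pmatrix}.\tag{1}$$

This is a net with weights in $\{-1,0,1\}$, computable in polynomial time. Put $x=\mathbf 1-2u$, with $u\in\{0,1\}^{k+1}$. We claim that

$$Wv\ge0\quad\Longleftrightarrow\quad y,z,p,q\text{ are all-ones vectors and }Bu=0.\tag{2}$$

(*if*) Substitution gives $Wv=(0,\mathbf 1,\mathbf 1,\mathbf 1,\mathbf 1)$.

(*only if*) The last two blocks of $Wv$ force $y=\mathbf 1$ and $z=\mathbf 1$. Then $B^Ty=0$, so the third block forces $q=\mathbf 1$. The second block now says $2Bu\le p$. Since $Bu$ is integral and $p\le\mathbf 1$, we get $Bu\le0$, hence $Bu=0$, and hence $p=\mathbf 1$.

It remains to solve $Bu=0$. For $u=(c,d)$ with $d\in\{0,1\}$, this equation says $Ac=d\mathbf 1$. If $d=0$, the only solution is $c=0$, because $A$ is nonnegative and has no zero column. This solution corresponds to the state $\mathbf 1$, which is therefore stable. If $d=1$, the solutions are the exact covers of $A$. So the one-step domain of $\mathbf 1$ has exactly $E(A)+1$ elements. $\square$

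**Corollary 2** *The problem "Given a net $W$ with weights in $\{-1,0,1\}$ for which $\mathbf 1$ is stable; how large is the one-step domain of $\mathbf 1$?" is #P-complete. The same question for the full attraction domain is #P-hard and NP-hard.*

*Proof.* The one-step problem is in #P, and for the net (1) its answer is $E(A)+1$. It suffices to show that the two domains coincide for this net.

Suppose that $F(F(v))=\mathbf 1$. By (2), the last four blocks of $F(v)$ are all-ones vectors. By (1), the fourth block of $F(v)$ is $y$ and the first is $\operatorname{sgn}(B^Ty)$. Thus $y=\mathbf 1$, the first block is $\operatorname{sgn}(0)=\mathbf 1$, and $F(v)=\mathbf 1$. By induction, every state that ever reaches $\mathbf 1$ does so within one step. $\square$

This completes the proofs of the results of [2] listed in the introduction. That paper also asks whether computing the size of the full domain is #P-complete. For weights in $\{-1,0,1\}$, all that remains is membership in #P. This follows from the known energy argument of Goles, Fogelman-Soulié and Pellegrin [5], which we recall.

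**Proposition 1** *Let $w$ be a stable state of a net with $n$ neurons and weights in $\{-1,0,1\}$. A state $v$ lies in the attraction domain of $w$ if and only if $F^{2n^2}(v)=w$.*

*Proof.* Put $v_t=F^t(v)$ and

$$H_t=2v_t^TWv_{t+1}+\mathbf 1^Tv_t+\mathbf 1^Tv_{t+1}.$$

Then $|H_t|\le2n(n-1)+2n=2n^2$. By symmetry of $W$,

$$H_{t+1}-H_t=(v_{t+2}-v_t)^T(2Wv_{t+1}+\mathbf 1).$$

The vector $2Wv_{t+1}+\mathbf 1$ has odd entries, and its sign vector is $v_{t+2}$. So each coordinate in which $v_{t+2}$ and $v_t$ differ contributes at least $2$, and the others contribute $0$. The total increase cannot exceed $4n^2$, so $v_{t+2}=v_t$ for some $t\le2n^2$.

This state $v_t$ recurs forever. If the trajectory reaches $w$, it follows that $v_t=w$, and so $v_{2n^2}=w$. The converse holds by definition. $\square$

**Corollary 3** *The problem "Given a net $W$ with weights in $\{-1,0,1\}$ and a stable state $w$; how large is the attraction domain of $w$ under synchronous updating?" is #P-complete, even for $w=\mathbf 1$.*

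*Proof.* Proposition 1 gives a polynomial time test for membership in the domain, and Corollary 2 gives hardness. $\square$

## 4 Conclusion

The hardness results of Floréen and Orponen follow from two exact counts. The net of Section 2 has $P(a)+2$ stable states, and the net of Section 3 has an attraction domain of size $E(A)+1$. Since that domain is absorbed in a single step, the second count also answers their question about the full domain for weights in $\{-1,0,1\}$.

For unrestricted integer weights the full domain problem remains #P-hard, but Proposition 1 does not apply and we do not claim membership in #P. The results of Section 2 hold equally under asynchronous updating, which has the same stable states. Those of Section 3, like their counterparts in [2], concern synchronous updating. The other problem raised in [2], computing the attraction radius, was shown to be NP-hard in [3].

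## References

[1] E. M. Adam, M. A. Dahleh, and A. Ozdaglar, "On threshold models over finite networks." arXiv:1211.0654, 2012.

[2] P. Floréen and P. Orponen, "On the computational complexity of analyzing Hopfield nets." *Complex Systems* 3 (1989), 577–587.

[3] P. Floréen and P. Orponen, "Attraction radii in binary Hopfield nets are hard to compute." *Neural Computation* 5 (1993), 812–821.

[4] G. H. Godbeer, J. Lipscomb, and M. Luby, "On the computational complexity of finding stable state vectors in connectionist models (Hopfield nets)." Technical Report 208/88, Dept. of Computer Science, Univ. of Toronto, 1988.

[5] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks." *Discrete Applied Mathematics* 12 (1985), 261–277.

[6] C. M. Homan and S. Kosub, "Dichotomy results for fixed point counting in Boolean dynamical systems." arXiv:0812.0283, 2008.

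[7] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities." *Proc. Nat. Acad. Sci. USA* 79 (1982), 2554–2558.

[8] R. M. Karp, "Reducibility among combinatorial problems." In *Complexity of Computer Computations*, eds. R. E. Miller and J. W. Thatcher. Plenum Press, New York, 1972. Pp. 85–103.

[9] J. Simon, "On the difference between one and many." In *Proc. 4th International Colloquium on Automata, Languages and Programming*. Lecture Notes in Computer Science 52, Springer-Verlag, Berlin, 1977. Pp. 480–491.

[10] P. T. Tošić, "On the complexity of enumerating possible dynamics of sparsely connected Boolean network automata with simple update rules." In *Automata 2010*, DMTCS Proceedings, 2010. See also ECCC Report TR06-159, 2006.

[11] L. G. Valiant, "The complexity of computing the permanent." *Theoretical Computer Science* 8 (1979), 189–201.
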